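\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{times}
\usepackage{amsthm,amsfonts,amsmath,amssymb}
\usepackage[round]{natbib}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\newcommand{\cost}{\mathrm{cost}}
\newcommand{\OPT}{\mathsf{OPT}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\renewcommand{\epsilon}{\varepsilon}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\title{Differentially Private Wasserstein Barycenters:\\ An Elementary Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A Wasserstein barycenter summarizes several datasets by a single distribution. Gu, Kunapuli, Bun, Chien and Greenewald showed that an approximation algorithm for barycenters, even one exponential in the dimension $d$, yields a polynomial-time $\epsilon$-differentially private algorithm with additional error $\tilde O((\epsilon n)^{-1/d})$. We give a short, self-contained proof of this theorem. It uses no dimensionality reduction, and it builds the private coresets by dropping $n$ tokens down a tree whose capacities are noisy counts. For the $p$-Wasserstein objective, the same argument improves the exponent from $1/d$ to $\min\{p/d,1\}$.
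\end{abstract}

\section{Introduction}

Differential privacy (DP) \citep{dwork2006} limits what a published summary can reveal about any one person. When the data consist of several populations, a natural summary is their Wasserstein barycenter \citep{agueh2011}, the distribution that is cheapest on average to transport to each of them.

\citet{gu2025} initiated the study of private barycenters. Their main theorem (Theorem 4.5 there) converts a non-private approximation algorithm with runtime $2^{O(d)}\operatorname{poly}(n,k)$, for $k$ populations of $n$ points in $\mathbb{R}^d$, into a polynomial-time $\epsilon$-DP algorithm. The price is a factor $1+\gamma$ in the approximation ratio and an additive error $\tilde O((\epsilon n)^{-1/d})$.

Their proof rests on two substantial results. The first is the Private Measure Mechanism of \citet{he2023}, which gives a private copy, or coreset, of each population. Its success probability is then boosted with the exponential mechanism \citep{mcsherry2007}. The second is the dimensionality reduction theorem of \citet{izzo2021}, which builds on \citet{makarychev2019}. It allows the problem to be solved in dimension $O(\log n)$, after which the solution is lifted back using transport plans and convex minimization. This leads to the question that we answer here:

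\begin{center}
\textit{Can the theorem be proved directly, from the Laplace mechanism alone?}
\end{center}

\paragraph{Contributions} We give such a proof; see Theorem \ref{thm:main}. It has three ingredients.
\begin{itemize}
\item \emph{Noisy counts serve as capacities.} We drop $n$ tokens down a tree of cubes, and each cube admits at most its noisy count. A two-case argument matches the tokens to the data (Lemma \ref{lem:matching}). The noisy tree comes from \citet{he2023}, but this one lemma replaces their consistency procedure and the five lemmas of their accuracy analysis.
\item \emph{No boosting is needed.} The matching bound holds for every value of the noise, so Markov's inequality gives the high-probability guarantee for all $k$ populations at once (Theorem \ref{thm:coreset}).
\item \emph{No dimensionality reduction is needed.} If $\epsilon n<12^d$, the permitted error is a constant and a fixed output will do. Otherwise $2^{O(d)}$ is already polynomial in $\epsilon n$.
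\end{itemize}
Appendix \ref{app:related} compares the argument with earlier work in more detail.

\section{Preliminaries}\label{sec:prelim}

\paragraph{Notation} The symbol $\tilde O$ suppresses logarithmic factors. Constants in $O_p(\cdot)$ and $\lesssim_p$ depend only on the subscripts, and in particular never on $d$. We write $[k]=\{1,\dots,k\}$ and $a_+=\max\{a,0\}$. The norm $\|\cdot\|$ is Euclidean, and $B=\{x\in\mathbb{R}^d:\|x\|\le 1/2\}$.\footnote{\citet{gu2025} also mention the $\ell_p$ ground metric, although their support assumption and dimensionality reduction are Euclidean. Our proof works for any $\ell_q$ norm and its ball of diameter one. In Section \ref{sec:coreset}, take cubes of side $2^{-j}d^{-1/q}$. They lie in $\{\|x\|_1\le d^{1-1/q}\}$, and \eqref{eq:count} is unchanged.} We let $\cP_n(\mathcal X)$ be the set of measures $\frac1n\sum_{\ell=1}^n\delta_{x_\ell}$ with $x_\ell\in\mathcal X$, where points may repeat.

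\begin{definition}[$\epsilon$-DP]
An algorithm $\mathcal A$ is $\epsilon$-DP if $\Pr[\mathcal A(\mathcal D)\in\mathcal S]\le e^\epsilon\Pr[\mathcal A(\mathcal D')\in\mathcal S]$ for all neighboring datasets $\mathcal D,\mathcal D'$ and all measurable sets $\mathcal S$.
\end{definition}

The only fact about privacy that we need is the Laplace mechanism \citep{dwork2006}. Let the vector $Z$ have independent standard Laplace coordinates, each with density $\frac12e^{-|x|}$. If $\|f(\mathcal D)-f(\mathcal D')\|_1\le\epsilon$ for all neighbors, then the densities of $f(\mathcal D)+Z$ and $f(\mathcal D')+Z$ are within a factor $e^\epsilon$ of each other. Hence anything computed from $f(\mathcal D)+Z$ is $\epsilon$-DP. As usual, real arithmetic and Laplace sampling have unit cost.

\begin{definition}[Wasserstein distance]
For $p\ge1$ and probability measures $\mu,\nu$ on $\mathbb{R}^d$, let $W_p^p(\mu,\nu)$ be the infimum of $\mathbb{E}\|X-Y\|^p$ over all couplings of $X\sim\mu$ and $Y\sim\nu$.
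\end{definition}
Recall that $W_p$ satisfies the triangle inequality.

\section{Problem statement}\label{sec:problem}

We work in the setting of \citet{gu2025}. The integers $n,k,d$ and $m\le n$ are public, as are weights $\beta_1,\dots,\beta_k>0$ that sum to one.

\begin{assumption}
The dataset is $\mathcal D=(\mu_1,\dots,\mu_k)$ with every $\mu_i\in\cP_n(B)$.
\end{assumption}

\begin{definition}[Neighboring datasets]
Two datasets are neighbors if one is obtained from the other by replacing a single point of a single $\mu_i$.
\end{definition}

\begin{definition}[Approximate Wasserstein barycenter]
Let
\[
\cost(\nu):=\sum_{i=1}^k\beta_iW_p^p(\mu_i,\nu),\qquad \OPT:=\min_{\nu\in\cP_m(\mathbb{R}^d)}\cost(\nu).
\]
A measure $\nu\in\cP_m(\mathbb{R}^d)$ is a $(z,t)$-approximate $p$-Wasserstein barycenter if $\cost(\nu)\le z\cdot\OPT+t$.
\end{definition}

We state our bounds in terms of $N:=\max\{\epsilon n,2\}$ and the rate
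\begin{equation}\label{eq:rate}
r:=\begin{cases}N^{-\min\{p,d\}/d}&\text{if }d\ne p,\\ N^{-1}\log^2N&\text{if }d=p.\end{cases}
\end{equation}
In all cases $r=\tilde O((\epsilon n)^{-1/d})$. Unless $d=p=1$, we even have $r=O((\epsilon n)^{-1/d})$.

\section{A token approach to private coresets}\label{sec:coreset}

In this section, we replace each $\mu_i$ by a nearby private measure $\mu_i'\in\cP_n(B)$ and run the non-private algorithm on these measures.

We first fix a tree of depth $L\ge1$ that does not depend on the data. Its root, the only cell of level $0$, is $B$. For $j\in[L]$, the set $\cQ_j$ of cells of level $j$ consists of the half-open cubes of the grid $(2^{-j}/\sqrt d)\mathbb{Z}^d$ whose closures meet $B$. The cells of level $1$ are the children of the root, and each deeper cell is a child of the cell one level up that contains it. A cell of level $j$ has diameter $2^{-j}$. The \emph{anchor} of a cell is the point of its closure nearest to the origin, which lies in $B$.

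For $j\ge1$, the cells of level $j$ lie in the unit ball. They therefore lie in $\{\|x\|_1\le\sqrt d\}$, which has volume $(2\sqrt d)^d/d!$. Comparing volumes and using $d!\ge(d/e)^d$, we get
\begin{equation}\label{eq:count}
|\cQ_j|\le\frac{(2^{j+1}d)^d}{d!}\le(6\cdot2^j)^d.
\end{equation}

Algorithm \ref{alg:drop} turns arbitrary capacities on this tree into a measure in $\cP_n(B)$.

\begin{algorithm}[ht]
\begin{algorithmic}[1]
\REQUIRE{an integer capacity $c_Q\ge0$ for each cell $Q$ other than the root}
\STATE{Put $n$ tokens at the root.}
\FOR{$j=0,\dots,L-1$ and each cell $Q$ of level $j$}
\STATE{While $Q$ holds a token and some child $R$ holds fewer than $c_R$ tokens, move a token from $Q$ to the lexicographically first such child.}
\ENDFOR
\STATE{Place each token at the anchor of the cell where it stopped.}
\RETURN{the empirical measure of the $n$ tokens}
\end{algorithmic}
\caption{$\mathsf{DropTokens}$}
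\label{alg:drop}
\end{algorithm}

The central step is the following deterministic lemma. It does not ask the capacities of different levels to agree with each other.

\begin{lemma}\label{lem:matching}
Let $\mu\in\cP_n(B)$ have $n_Q$ points in cell $Q$. For any capacities $c$, the measure $\mu'=\mathsf{DropTokens}(c)$ satisfies
\[
W_p^p(\mu,\mu')\le2^{-Lp}+\frac1n\sum_{j=1}^L2^{-(j-1)p}\sum_{R\in\cQ_j}|c_R-n_R|.
\]
\end{lemma}

\begin{proof}
Call the tokens that ever entered $Q$ the tokens of $Q$, and let $s_Q$ be their number. We visit the cells level by level, from the leaves to the root. At $Q$, we pair unpaired points of $Q$ with unpaired tokens of $Q$ until one kind runs out. This leaves $Q$ with $(n_Q-s_Q)_+$ unpaired points and $(s_Q-n_Q)_+$ unpaired tokens. The root has $n$ of each kind, so we end with a perfect matching, which is a coupling of $\mu$ and $\mu'$.

The tokens of a cell are placed in its closure, so a pair formed at level $j$ costs at most $2^{-jp}$. At most $n$ pairs are formed at level $L$. It remains to show that at most $\sum_R|c_R-n_R|$ pairs are formed at a cell $Q$ of level less than $L$, where $R$ runs over the children of $Q$.
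\begin{itemize}
\item If some token stopped at $Q$, then every child was filled, that is, $s_R=c_R$. So only $\sum_R(n_R-c_R)_+$ points are available at $Q$.
\item If no token stopped at $Q$, then every token of $Q$ entered a child. So only $\sum_R(s_R-n_R)_+\le\sum_R(c_R-n_R)_+$ tokens are available at $Q$.\qedhere
\end{itemize}
\end{proof}

Taking the capacities to be noisy counts gives the private coresets.

\begin{theorem}\label{thm:coreset}
Suppose that $\epsilon n\ge12^d$. There is an $\epsilon$-DP algorithm with runtime $\operatorname{poly}(n,k,\epsilon n)$ that outputs $\mu_1',\dots,\mu_k'\in\cP_n(B)$ such that, for every $\xi\in(0,1)$, with probability at least $1-\xi$,
\begin{equation}\label{eq:E}
E:=\sum_{i=1}^k\beta_iW_p^p(\mu_i,\mu_i')\lesssim_p r\log\frac2\xi.
\end{equation}
\end{theorem}

\begin{proof}
Let $L\ge1$ be the largest integer with $(6\cdot2^L)^d\le\epsilon n=N$. Then $2^{-L}\le12N^{-1/d}$ and $L\le\log_2N$. For $j\in[L]$, set
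\[
a_j:=2^{j(d-p)/2},\qquad A:=a_1+\dots+a_L,\qquad\sigma_j:=\frac{2A}{\epsilon a_j}.
\]
For $i\in[k]$ and $Q\in\cQ_j$, let $n_{i,Q}$ be the number of points of $\mu_i$ in $Q$. Let $c_{i,Q}$ be the nonnegative integer nearest to $n_{i,Q}+\sigma_jZ_{i,Q}$, where the $Z_{i,Q}$ are independent standard Laplace variables. Output $\mu_i':=\mathsf{DropTokens}(c_{i,\cdot})$ for each $i$.

(Runtime) By \eqref{eq:count}, there are at most $2\epsilon n$ cells below the root. Shifting a cell one grid step toward the origin gives another cell, so each level can be listed by a graph search from the origin. The remaining steps are clearly polynomial.

(Privacy) Replacing one point changes at most two counts per level, each by one. So the vector of all the ratios $n_{i,Q}/\sigma_j$ moves by at most $\sum_j2/\sigma_j=\epsilon$ in $\ell_1$. The output is computed from this vector plus $Z$.

(Utility) Since $n_{i,Q}$ is itself a nonnegative integer, $|c_{i,Q}-n_{i,Q}|\le2\sigma_j|Z_{i,Q}|$. Averaging Lemma \ref{lem:matching} with weights $\beta_i$ therefore gives $E\le2^{-Lp}+MX$, where $X$ is a fixed convex combination of the variables $|Z_{i,Q}|$ and
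\[
M:=\frac{2^{p+1}}n\sum_{j=1}^L|\cQ_j|\,2^{-jp}\sigma_j
\overset{\eqref{eq:count}}{\le}\frac{2^{p+1}6^d}n\sum_{j=1}^La_j^2\sigma_j
=\frac{2^{p+2}6^dA^2}{\epsilon n}\le2^{p+2}\,2^{-Ld}A^2.
\]
If $d=p$, then $A=L$ and $M\lesssim_pL^22^{-Lp}$. Otherwise $A$ is a geometric sum, and since $d$ is an integer, its ratio is bounded away from $1$ in terms of $p$. Then $A\lesssim_p\max\{1,a_L\}$ and $M\lesssim_p2^{-L\min\{p,d\}}$. In both cases $2^{-Lp}+M\lesssim_pr$.

Finally, convexity gives $\mathbb{E}e^{X/2}\le\mathbb{E}e^{|Z_{i,Q}|/2}=2$. By Markov's inequality, $X\le2\log(2/\xi)$ with probability at least $1-\xi$.
\end{proof}

Next, a good barycenter of the coresets is a good barycenter of the data.

\begin{lemma}\label{lem:transfer}
Let $\gamma\in(0,1)$, and define $E$ as in \eqref{eq:E}. A $(z,t)$-approximate barycenter of $\mu_1',\dots,\mu_k'$ is a $\big(z(1+\gamma),\,O_{p,\gamma,z}(E+t)\big)$-approximate barycenter of $\mu_1,\dots,\mu_k$.
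\end{lemma}

\begin{proof}
Let $\lambda:=\sqrt{1+\gamma}$, $\eta:=\lambda^{1/p}-1$ and $K:=(1+1/\eta)^p$. For $a,b\ge0$ we have $(a+b)^p\le\lambda a^p+Kb^p$: the first term suffices if $b\le\eta a$, and the second suffices otherwise. Write $\cost'$ and $\OPT'$ for the cost and optimum of the $\mu_i'$. By the triangle inequality,
\[
\cost(\cdot)\le\lambda\,\cost'(\cdot)+KE\qquad\text{and}\qquad\cost'(\cdot)\le\lambda\,\cost(\cdot)+KE.
\]
The second inequality gives $\OPT'\le\lambda\,\OPT+KE$. Hence $\cost'(\nu)\le z\,\OPT'+t$ implies
\[
\cost(\nu)\le\lambda(z\,\OPT'+t)+KE\le z(1+\gamma)\OPT+(\lambda z+1)KE+\lambda t.\qedhere
\]
\end{proof}

\begin{remark}
The corresponding step of \citet[Lemma 4.3]{gu2025} asserts $\OPT'\le\OPT+O_p(\tau^p)$ when every $W_p(\mu_i,\mu_i')\le\tau$. This fails for $p>1$. With equal weights, moving the two inputs $\delta_{\pm1/4}$ to $\delta_{\pm(1/4+\tau)}$ raises the optimum from $4^{-p}$ to $(1/4+\tau)^p$, a change of order $\tau$. Lemma \ref{lem:transfer} repairs the step by using the factor $1+\gamma$ that they spend on dimensionality reduction.
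\end{remark}

We can now state the main theorem. The few lines that assemble its proof are in Appendix \ref{app:main}.

\begin{algorithm}[ht]
\begin{algorithmic}[1]
\REQUIRE{$\mu_1,\dots,\mu_k\in\cP_n(B)$, a non-private algorithm $\mathsf{Approx}$, privacy parameter $\epsilon$}
\IF{$\epsilon n<12^d$}
\RETURN{a fixed measure in $\cP_m(B)$}
\ENDIF
\STATE{Compute $\mu_1',\dots,\mu_k'$ as in Theorem \ref{thm:coreset}.}
\RETURN{$\mathsf{Approx}(\mu_1',\dots,\mu_k')$}
\end{algorithmic}
\caption{$\mathsf{TokenBarycenter}^{\epsilon}$}
\label{alg:main}
\end{algorithm}

\begin{theorem}\label{thm:main}
Let $p\ge1$, and let $\mathsf{Approx}$ be any algorithm that finds a $(z,t)$-approximate $p$-Wasserstein barycenter in time $2^{O(d)}\operatorname{poly}(n,k)$. Let $\epsilon>0$ and $\gamma,\xi\in(0,1)$. Algorithm \ref{alg:main} is $\epsilon$-DP and runs in polynomial time. With probability at least $1-\xi$, its output is a
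\[
\Big(z(1+\gamma),\ O_{p,\gamma,z}\big(r\log(2/\xi)+t\big)\Big)\text{-approximate}
\]
$p$-Wasserstein barycenter, where $r$ is given by \eqref{eq:rate}. In particular, the additive error is $\tilde O_{p,\gamma,z,\xi}\big((\epsilon n)^{-1/d}+t\big)$.
\end{theorem}

The last sentence is the guarantee of \citet[Theorem 4.5]{gu2025}. If $\epsilon$ is not held fixed, the runtime is also polynomial in $\epsilon$, as is theirs.

Their appendix restates the additive error as $O_{p,\gamma,z}\big((\epsilon n)^{-1/d}\operatorname{poly}\log(k/\xi)+t\big)$, with no logarithm of $n$. Theorem \ref{thm:main} gives this form too, without the dependence on $k$, except when $d=p=1$. There it has a factor $\log^2N$, as does the bound of \citet{he2023} on which they rely. The next proposition, which is not used in our proof, shows that a logarithm is unavoidable in that case. It applies to the instances with $k=1$ and $m=n$, where $\OPT=0$ and returning the input is an exact non-private algorithm. Its proof is in Appendix \ref{app:log}.

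\begin{proposition}\label{prop:log}
Let $d=1$ and $n=10T$ for an integer $T\ge3$. Suppose that a $1$-DP algorithm $\mathcal A$ satisfies $W_1(\mu,\mathcal A(\mu))\le C/n$ with probability at least $0.9$, for every $\mu\in\cP_n(B)$. Then $C\ge\frac1{120}\log(n/20)$.
\end{proposition}

\section{Conclusion}

The private barycenter theorem follows from the Laplace mechanism, a volume count, a greedy matching and the triangle inequality. Random projections may still help in practice, as the experiments of \citet{gu2025} suggest, but the worst-case guarantee does not need them. Like theirs, our algorithm privatizes each population separately, so its error does not decrease with $k$. It would be interesting to know whether an equally short argument can benefit from many populations or from a small support size $m$.

\appendix

\section{Related work}\label{app:related}

The problem, the theorem and the plan of privatizing each population before solving are due to \citet{gu2025}. We know of no other earlier proof of their theorem. They note in their Section 5, as a limitation, that the additive error is constant when $d=\Omega(\log n)$. We use that observation to remove the dimensionality reduction of \citet{izzo2021}.

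\citet{boedihardjo2024} constructed private measures with $W_1$ error $\tilde O((\epsilon n)^{-1/d})$ using a superregular random walk. The work closest to Theorem \ref{thm:coreset} is the Private Measure Mechanism of \citet{he2023}, from which we take the hierarchy of noisy counts and the square-root rule for dividing the privacy budget among levels. They adjust the counts until each parent equals the sum of its two children, moving both siblings in the same direction. They then analyze the adjusted counts through a notion of flux (their Lemmas 4.6--4.9) and account separately for the change in the number of points (their Lemma 4.10). Algorithm \ref{alg:drop} is a pared-down relative of their mechanism, and the two cases of Lemma \ref{lem:matching} play the role of their same-direction condition. Because surplus tokens stay where they are, no count is ever adjusted upward and the output has exactly $n$ points. The explicit matching also handles every $p$ at once.

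Among recent constructions, \citet{he2026} combines an adaptive tree with a linear program and a chaining bound. \citet{zare2026} prune the tree of \citet{he2023} and keep a consistency correction. Both adapt to intrinsic dimension, which we do not attempt, and both bound the expected $W_1$ error. \citet{ding2026} place such mechanisms in a general moment-matching framework.

Matching greedily from the leaves of a dyadic tree is a classical device in optimal transport; see \citet{dereich2013}, \citet{weed2019} and \citet{backurs2020}. The inequality $(a+b)^p\le\lambda a^p+Kb^p$ is standard in clustering; see, for example, \citet{makarychev2019}. In the proof of Proposition \ref{prop:log}, the idea of randomizing the dataset so that the law of the error barely depends on it comes from \citet{bhaskara2012}. For related lower bounds on the maximum and squared error of private prefix sums, see \citet{harrison2026}.

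\section{Deferred proofs}

\subsection{Proof of Theorem \ref{thm:main}}\label{app:main}

\begin{proof}
Suppose first that $\epsilon n<12^d$. The output ignores the data, so it is private. Its cost is at most $1$, because $B$ has diameter $1$. Since $2\le N<12^d$, we have $r\ge12^{-p}\log^22$, so this cost is $O_p(r\log(2/\xi))$. Now suppose that $\epsilon n\ge12^d$.

(Runtime) Theorem \ref{thm:coreset} produces the $\mu_i'$ in polynomial time. They lie in $\cP_n(B)$, so they are a valid input to $\mathsf{Approx}$, which takes time $2^{O(d)}\operatorname{poly}(n,k)\le(\epsilon n)^{O(1)}\operatorname{poly}(n,k)$.

(Privacy) The output is computed from $(\mu_1',\dots,\mu_k')$, which is $\epsilon$-DP.

(Utility) With probability at least $1-\xi$, Theorem \ref{thm:coreset} gives $E\lesssim_pr\log(2/\xi)$. Lemma \ref{lem:transfer} then gives the stated approximation.
\end{proof}

\subsection{Proof of Proposition \ref{prop:log}}\label{app:log}

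For $v\in\mathbb{R}^T$ and $x\notin\mathbb{Z}$, let $\phi_x(v):=\sum_{\ell=1}^Tv_\ell/(\ell-x)$. We use Boole's identity \citep{loomis1946}: if $v\ge0$ and $\tau>0$, then each of the sets $\{x:\phi_x(v)>\tau\}$ and $\{x:\phi_x(v)<-\tau\}$ has Lebesgue measure $\|v\|_1/\tau$. Splitting a general $v$ into its positive and negative parts gives
\begin{equation}\label{eq:boole}
\big|\{x:|\phi_x(v)|>\tau\}\big|\le4\|v\|_1/\tau.
\end{equation}

\begin{proof}
Split $[-1/2,1/2)$ into consecutive half-open intervals $I_1,\dots,I_T$ of length $1/T$. We identify $h\in\{0,\dots,10\}^T$ with the dataset that has $h_\ell$ points at the left end of $I_\ell$ and all its other points at $1/2$. For a measure $\nu$ with distribution function $F_\nu$, define $v(\nu,h)\in\mathbb{R}^T$ by
\[
v_\ell(\nu,h):=nT\int_{I_\ell}F_\nu-(h_1+\dots+h_\ell).
\]
On the line, $W_1$ is the $L^1$ distance between distribution functions. Hence $\|v(\mathcal A(h),h)\|_1\le CT$ with probability at least $0.9$.

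Draw $h$ uniformly from $\{0,\dots,9\}^T$ and, independently, $x$ uniformly from $(0,T/2)$. Let $\tau:=\frac12\log(T/2)$. By \eqref{eq:boole},
\[
\theta:=\Pr\big[|\phi_x(v(\mathcal A(h),h))|>\tau\big]\le0.1+8C/\tau.
\]
Let $h'$ be the neighbor of $h$ obtained by adding one to coordinate $\lceil x\rceil$. Given $x$, the laws of $h$ and $h'$ are at total variation distance $0.1$. So $|\phi_x(v(\mathcal A(h'),h'))|\le\tau$ with probability at least $0.9-\theta$. For every $\nu$,
\[
\phi_x(v(\nu,h))-\phi_x(v(\nu,h'))=\sum_{\ell=\lceil x\rceil}^T\frac1{\ell-x}>\log(T/2)=2\tau.
\]
Therefore $\phi_x(v(\mathcal A(h'),h))>\tau$ with probability at least $0.9-\theta$. Privacy, applied for each fixed $h$ and $x$, bounds this probability by $e\theta$. Thus $\theta\ge0.9/(1+e)>0.24$, and $C\ge0.14\,\tau/8\ge\frac1{120}\log(n/20)$.
\end{proof}

\end{document}
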